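# Exact Low-Rank Quadratic Optimization over Roots of Unity in Near-Linear Smoothed Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing $\|V^\dagger z\|^2$, for a factor $V\in\mathbb C^{n\times r}$, over vectors $z$ of $K$-th roots of unity. Known exact algorithms enumerate on the order of $n^{2r-1}$ candidates. Under the Exponential Time Hypothesis the worst-case exponent must grow with $r$, already for $K=2$.

We prove that Gaussian noise on the factor removes this growth. Let each row of an arbitrary factor receive independent Gaussian noise, at a known level of at least $\sigma\in(0,1]$ times its norm. Then a deterministic search over directions returns an exact optimum of the perturbed instance with probability $1-\delta$. It rounds $\sigma^{-(2r-1)}\ell^{O(r)}$ directions in expectation, where $\ell=O(r+K+\log\frac{2n}{\sigma\delta})$. For fixed $r$, $K$, $\sigma$ and $\delta$, the total cost is $n\,\mathrm{polylog}\,n$ real arithmetic operations. The search is adaptive and does not certify its answer. For i.i.d. Gaussian factors with fixed $r$ and $K$ we show that, up to logarithmic factors, nonadaptive rounding needs $n^{2r-1}$ directions and a certificate by supporting halfspaces needs $n^{(2r-1)/4}$.

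## 1 Introduction

Given a matrix $V\in\mathbb C^{n\times r}$ and an integer $K\ge2$, we study

$$\mathrm{OPT}:=\max_{z\in\mathcal A_K^n}\|V^\dagger z\|^2,\qquad \mathcal A_K:=\{1,\omega,\dots,\omega^{K-1}\},\quad \omega:=e^{2\pi\hat\imath/K}.\tag{1}$$

The objective is the quadratic form of $VV^\dagger$, a positive semidefinite matrix of rank at most $r$. Problem (1) describes noncoherent detection of $n$ phase-shift-keyed symbols with $r$ receive antennas, and beamforming with quantized phases (Kyrillidis & Karystinos, 2014). Its real binary case computes the first $L_1$ principal component (Markopoulos et al., 2014).

A direction $c\in\mathbb C^r$ gives a candidate by rounding the entries of $Vc$, and some direction gives an optimum. *Enumeration* lists all candidates, of which there are $O(n^{2r-1})$ for fixed $r$ and $K$. *Sampling* rounds random directions. Anonymous (2026) proves that $O((2/\varepsilon)^{r-1/2}\log(1/\delta))$ samples give a $(1-\varepsilon)$-approximation, observes much better behavior in experiments, and leaves an instance-dependent analysis open. In the worst case the gap between the two methods cannot be closed. For $K=2$, the Exponential Time Hypothesis excludes exact algorithms that run in time $f(r)N^{o(r)}$ on inputs of length $N$ (Das et al., 2026).

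This paper asks how many directions the *exact* optimum needs when $V$ contains noise, as received signals and fading channels do. For fixed rank, alphabet and noise level, polylogarithmically many suffice.

Noise does not make the optimum stand out. If $V$ has i.i.d. Gaussian entries, every direction is within a factor $1-\tilde O(n^{-1/2})$ of the best, while a given direction yields the optimum with probability only $\tilde O(n^{-(2r-1)})$. We use two other effects of noise. On a small set of directions, it makes the objective a polynomial up to a small random error. That same error also prevents many such sets from being nearly tied for the maximum.

**Contributions.** We approximate the objective locally (Lemma 3.1), show that noise distinguishes distant directions (Lemma 3.2), and deduce an isolation lemma that holds at every scale (Lemma 3.3).

- *Exact optimum in near-linear smoothed time* (Theorem 1). Under Gaussian noise of known relative level $\sigma$, a best-first search solves (1) exactly with probability $1-\delta$. It uses $\sigma^{-(2r-1)}\ell^{O(r)}$ roundings and $n\sigma^{-(2r-1)}\ell^{O(r)}$ arithmetic operations in expectation. The unperturbed factor is arbitrary. No eigengap, incoherence or planted solution is assumed.
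- *Limits of sampling and of certification* (Proposition 4.1). For i.i.d. Gaussian factors with fixed $r$ and $K$, rounding directions chosen in advance needs $\tilde\Omega(n^{2r-1})$ of them to hit the optimum. Proving optimality from supporting halfspaces needs $\tilde\Omega(n^{(2r-1)/4})$ directions, however they are chosen.

## 2 From directions to boxes

**Notation.** We identify $\mathbb C^r$ with $\mathbb R^d$, where $d=2r$, and put $m=d-1$. Norms are Euclidean, and polynomials are in the real coordinates. The rows of $V$ are $v_1,\dots,v_n$. The letter $C$ denotes absolute constants. Time counts real arithmetic operations, comparisons and square roots, with roots of unity available as constants. We use the standard Chernoff, Bernstein and Gaussian concentration inequalities (Boucheron et al., 2013).

**Directions and rounding.** For $y\in\mathbb C$, let $\varphi(y)=\max_{\alpha\in\mathcal A_K}\mathrm{Re}(\bar\alpha y)$, and let $z(y)$ be a root that attains the maximum. Ties occur on a union $\Gamma$ of $K$ rays, which cut the plane into sectors. The *margin* of $y$ is $\mu(y)=\mathrm{dist}(y,\Gamma)$. Moving $y$ by less than $\mu(y)$ does not change $z(y)$. Define

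$$h(c)=\sum_{i=1}^n\varphi(v_ic)=\max_{z\in\mathcal A_K^n}\mathrm{Re}(z^\dagger Vc),\qquad H(c)=\frac{h(c)}{\|c\|}.$$

By Cauchy–Schwarz, $H^\star:=\max_cH(c)=\sqrt{\mathrm{OPT}}$. Also $H(\omega c)=H(c)$. A *maximizer* is a unit vector $c$ with $H(c)=H^\star$. A *rounding* computes all $z(v_ic)$ and $\varphi(v_ic)$ for one $c$, in time $O(n(r+K))$.

**Assumption 1 (Perturbed factor).** *The rows are*

$$v_i=w_ib_i,\qquad b_i=a_i+\sigma g_i,$$

*where $\|a_i\|\le1$, $\sigma\in(0,1]$ and $w_1\ge\dots\ge w_n>0$ are deterministic, and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^d\cong\mathbb C^r$. The algorithm is given $V$, $\sigma$ and the $w_i$, but not the $a_i$.*

With all $w_i=1$ this is the usual model of smoothed analysis (Spielman & Teng, 2004). General weights allow each row of an arbitrary matrix to be perturbed relative to its own norm.

**Boxes.** Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, and put

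$$\ell=\Big\lceil C_0\Big(r+K+\log\frac{2n}{\sigma\delta}\Big)\Big\rceil,\qquad T=\ell^6.$$

We search the surface of the cube $[-1,1]^d$, where $1\le\|c\|\le\sqrt d$. A *box* $B$ of *scale* $\rho$ is an $m$-dimensional dyadic subcube of a facet, with side $2\rho$. Its center is $c_B$, and $x_B=c_B/\|c_B\|$. The coarsest scale $\rho_0$ is the largest power of two that is at most $\sigma\ell^{-16}$. The finest is the largest power of two that is at most $\rho_0/n$. To scale $\rho$ we attach

$$R=\ell^{13}\rho\le\sigma\ell^{-3}.$$

There are at most $\ell$ scales, and each satisfies $\rho\ge e^{-\ell}$. Since $d\le2\ell/C_0$, there are at most $e^{\ell^2/100}$ boxes in all.

Row $i$ is *near* $B$ if $\mu(b_ix_B)\le R$. If $\|g_i\|\le\ell$, then for every $c\in B$,

$$|b_i(c-c_B)|\le\ell^2\rho,\qquad\text{and hence}\qquad z(b_ic)\ne z(b_ix_B)\ \Longrightarrow\ \mu(b_ix_B)\le\ell^2\rho.\tag{2}$$

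So such a row can change its root within $B$ only if it is near $B$.

**Scores.** We treat the heaviest near rows exactly and replace the lighter rows by a polynomial. If fewer than $T$ rows are near $B$, we call $B$ a *leaf* and set $j=n$, $P_B=0$ and $\varepsilon_B=0$. Otherwise let $j$ be the index of the $T$-th near row, and set

$$h_{>j}(c)=\sum_{i>j}\varphi(v_ic),\qquad P_B=\mathcal I_Bh_{>j},\qquad \varepsilon_B=\ell^5\rho\Big(\sum_{i\text{ near }B}\min\{w_i,w_j\}^2\Big)^{1/2}.$$

Here $\mathcal I_B$ is the polynomial fit of Proposition 2.1 below.

Let $\mathcal Z_B$ be the following set of labelings of the rows $i\le j$. Each row that is not near gets $z(b_ix_B)$. The near rows get $z(b_ic)$, for any common $c\in\mathbb C^r$ at which none of them is tied. The *score* of $B$ is

$$U(B)=\max_{z\in\mathcal Z_B}\ \max_{c\in B}\ \frac{\sum_{i\le j}\mathrm{Re}(\bar z_iv_ic)+P_B(c)+\varepsilon_B}{\|c\|}.\tag{3}$$

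> **Algorithm 1** Best-first rounding
>
> **Input:** $V$, $K$, $w_1,\dots,w_n$, $\sigma$, $\delta$
>
> 1. Score all boxes of scale $\rho_0$ and put them in a queue.
> 2. Remove a box $B$ of largest score.
> 3. If $B$ is a leaf, **return** the labeling that attains $U(B)$.
> 4. If $B$ has the finest scale, **return** any labeling.
> 5. Split $B$ into $2^m$ boxes, score them, add them to the queue, and go to step 2.

**Proposition 2.1 (Scoring a box).** *There is a linear map $\mathcal I_B$ that reads a function $F$ at $\ell^{O(r)}$ points of $B$ and returns a polynomial of degree $\ell^{O(1)}$, such that*

$$\sup_B|F-\mathcal I_BF|\le3\sup_B|F-p|$$

*for every polynomial $p$ of degree at most $\ell^2$. With this map, $U(B)$ and a labeling that attains it are computed with $\ell^{O(r)}$ roundings and $n\ell^{O(r)}$ operations. Two scores are compared in $\ell^{O(r)}$ operations.*

The proof combines classical tools and is in Appendix A.

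## 3 How many adaptive directions?

The analysis uses deterministic counterparts of the quantities in the score. Fix a box $B$. Row $i$ is *relevant* if $\mu(a_ix_B)\le2\sigma\ell$. A near row with $\|g_i\|\le\ell$ is relevant. Let $q_i=\Pr[i\text{ is near }B]$ for relevant rows, and $q_i=0$ for the others.

The box is *crowded* if $\sum_iq_i\ge T/2$. In that case let $j_0$ be the least index with $\sum_{i\le j_0}q_i\ge T/2$. Put $u_i=\min\{w_i,w_{j_0}\}$ for relevant rows, and $u_i=0$ for the others. Define

$$W^2=\sum_iq_iu_i^2,\qquad\text{so that}\qquad u_i^2\le2W^2/T\ \text{ for all } i.\tag{4}$$

**Lemma 3.1 (Valid scores).** *There is an event $\mathcal G$ of probability at least $1-e^{-\ell^2/5}$ on which:*

*(i) $\|g_i\|\le\ell$ for all $i$;*

*(ii) every crowded box has $\sum_{i\text{ near}}u_i^2\le2W^2$;*

*(iii) every box has $U(B)\ge\max_BH$;*

*(iv) every box that is not a leaf is crowded and has $U(B)\le\max_BH+3\ell^5\rho W$.*

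**What Lemma 3.1 gives.** With unit weights, $W^2$ is about the number of near rows. Each of them bends $h$ by about $\rho$ inside the box, so a linear approximation can err by $\rho W^2$. The score errs only by $\rho W$, up to powers of $\ell$, because the mean of the bends is analytic and is absorbed by $P_B$. The proof is in Appendix B.

Given $R$, put $\Delta=\ell^2R/\sigma$. A unit vector $c$ is *far* from a unit vector $x$ if

$$\big(\mathrm{Re}(\omega^kx^\dagger c)\big)^2\le1-\Delta^2\qquad\text{for all }k.$$

If $c$ is not far from $x$, then $x$ is within distance $2\Delta$ of one of the points $\pm\omega^kc$.

**Lemma 3.2 (Separation).** *Let $0<R\le\sigma\ell^{-3}$, let $c$ be far from $x$, and suppose $\mu(a_ix)\le2\sigma\ell$. Then*

$$\Pr\Big[\mu(b_ix)\in[\tfrac R4,\tfrac{3R}4],\ \ \mu(b_ic)\ge R,\ \ z(b_ic)\ne z(b_ix)\Big]\ \ge\ \ell^{-3}\Pr[\mu(b_ix)\le R].$$

**What Lemma 3.2 gives.** A row that may add to the error at $x$ is almost as likely to separate $x$ from any given far direction. The comparison is made row by row, so it is unaffected by the weights or by uneven placement of the rows. The proof is in Appendix C.

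Call a crowded box *competitive* if $\max_BH\ge H^\star-3\ell^5\rho W$. Let $\mathcal M_B$ be the event that no maximizer of $H$ is far from $x_B$.

**Lemma 3.3 (Isolation).** *For every crowded box $B$,*

$$\Pr[\mathcal G\text{ holds and }B\text{ is competitive}]\le e\Pr[\mathcal M_B]+4e^{-\ell^2/5}.$$

*Proof.* Write $x=x_B$, $y_i=b_ix$ and $z_i=z(y_i)$. We push the near rows slightly toward the roots they take at $x$. Put

$$\kappa_i=\frac{u_i^2}{\ell^2Ww_i},\qquad t_i=\kappa_i\max\big\{0,\min\{\mu(y_i),R-\mu(y_i)\}\big\},\qquad b_i'=b_i+t_iz_ix^\dagger.\tag{5}$$

Since $u_i\le w_i$, (4) gives $\kappa_i\le\sqrt2\,\ell^{-5}$ and $\sum_iq_i\kappa_i^2\le\ell^{-4}$.

*Step 1: the push barely changes the law.* The push sends $y_i$ to $y_i'=y_i+t_iz_i$. It fixes the restriction of $b_i$ to the complex orthogonal complement of $x$, which is independent of $y_i$. In the sector of a root $\alpha$,

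$$\mu(y)=\mathrm{Re}(\bar\alpha y)\sin\tfrac\pi K-|\mathrm{Im}(\bar\alpha y)|\cos\tfrac\pi K.$$

Thus $\{0<\mu<R\}$ is a disjoint union of segments, each parallel to the root of its sector and of length at most $KR$. The push maps each segment bijectively onto itself, with derivative $J_i=1\pm\kappa_i\sin(\pi/K)$.

We apply the push only on segments that meet the disc $|y-a_ix|\le\sigma\ell$. Elsewhere we use the identity, with $J_i=1$. On $\mathcal G$ this restriction has no effect. Call the resulting matrix $V'$, with rows $w_ib_i'$.

Let $p_i$ be the density of $y_i$, and let $L_i=\log\big(p_i(y_i')J_i/p_i(y_i)\big)$. The moved segments lie within $2\sigma\ell$ of $a_ix$, where $\log p_i$ is $(2\ell/\sigma)$-Lipschitz. Hence $|L_i|\le3\kappa_i$, and $L_i=0$ unless row $i$ is relevant and near.

A change of variables gives $\mathbf E\,e^{L_i}=1$, so $\mathbf EL_i\ge-\mathbf EL_i^2$. Therefore $L=\sum_iL_i$ has mean at least $-9\ell^{-4}$ and variance at most $9\ell^{-4}$. Bernstein's inequality gives $\Pr[L<-1]\le e^{-\ell^2}$. For any measurable set $\mathcal E$ of matrices we have $\mathbf E[e^L\mathbf 1\{V'\in\mathcal E\}]=\Pr[V\in\mathcal E]$. Consequently

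$$\Pr[V'\in\mathcal E]\le e\Pr[V\in\mathcal E]+e^{-\ell^2}.\tag{6}$$

*Step 2: many rows separate $x$ from every far direction.* Let $\mathcal S$ be the set of matrices such that every $c$ far from $x$ satisfies

$$\sum_iu_i^2\,\mathbf 1\big\{\mu(b_ix)\in[\tfrac R4,\tfrac{3R}4],\ z(b_ic)\ne z(b_ix)\big\}\ \ge\ \frac{W^2}{2\ell^3}.\tag{7}$$

Take an $R/(3\ell)$-net inside the set of far directions, with at most $e^{\ell^2/100}$ points. At a net point $c$, restrict the sum to rows with $\mu(b_ic)\ge R$. By Lemma 3.2 the restricted sum has mean at least $W^2/\ell^3$. Its terms are independent and at most $2W^2/T$. By Chernoff's inequality it falls below $W^2/(2\ell^3)$ with probability at most $e^{-\ell^3/16}$.

If all $\|g_i\|\le\ell$, then $\|b_i\|\le2\ell$, and the counted rows keep their roots within distance $R/(3\ell)$ of the net point. Since $\Pr[\|g_i\|>\ell]\le2^{d/2}e^{-\ell^2/4}$, we get $\Pr[V\notin\mathcal S]\le e^{-\ell^2/5}$.

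*Step 3: the push moves the maximum toward a competitive box.* Suppose that $\mathcal G$ holds, $B$ is competitive, and $V'\in\mathcal S$. Let $H'$ be the objective of $V'$, and let $\Theta=\sum_iw_it_i$.

Choose $c\in B$ with $H(c)\ge H^\star-3\ell^5\rho W$, and put $\zeta=x^\dagger c/\|c\|$. Evaluating $V'$ on the labeling $z(b_ic)$ gives

$$H'(c)\ge H(c)+\sum_iw_it_i\,\mathrm{Re}\big(\overline{z(b_ic)}\,z_i\zeta\big).$$

The $i$-th term falls short of $w_it_i$ by at most $2\ell^2\rho\,w_i\kappa_i$. If $z(b_ic)=z_i$, this holds because $t_i\le\kappa_i$ and $1-\mathrm{Re}\,\zeta\le2\sqrt d\rho$. Otherwise it holds because (2) gives $t_i\le\kappa_i\ell^2\rho$. Only near rows have $t_i\ne0$, so by Lemma 3.1(ii) the total shortfall is at most $4\rho W$. Thus

$$\max H'\ge H^\star+\Theta-4\ell^5\rho W.\tag{8}$$

Now let $c$ be far from $x$, and put $\zeta=x^\dagger c$. Multiplying $c$ by a power of $\omega$ preserves both farness and $H'(c)$, so we may assume $\zeta=0$ or $|\arg\zeta|\le\pi/K$. Let $z_i'=z(b_i'c)$. If $z_i'\ne z_i$, then $\mathrm{Re}(\bar z_i'z_i\zeta)\le\cos(\pi/K)\le1-2/K^2$. Hence

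$$H'(c)=\mathrm{Re}(z'^\dagger Vc)+\sum_iw_it_i\,\mathrm{Re}(\bar z_i'z_i\zeta)\le H^\star+\Theta-\frac2{K^2}\sum_{i:\,z_i'\ne z_i}w_it_i.$$

The push preserves sectors, so every row counted in (7) for $V'$ has $z_i'\ne z_i$. Such a row also has $\mu(y_i)\in[R/8,3R/4]$, and therefore $t_i\ge\kappa_iR/8$. By (5) and (7),

$$H'(c)\le H^\star+\Theta-\frac{RW}{8K^2\ell^5}\le H^\star+\Theta-\ell^6\rho W.$$

This is smaller than the right side of (8), so $V'\in\mathcal M_B$.

We have shown that the event in the lemma implies $V'\in\mathcal M_B\cup\mathcal S^c$. Inequality (6) and Step 2 finish the proof. $\square$

**What Lemma 3.3 gives.** Being nearly optimal is not much more likely than being close to the actual maximizer. A maximizer is close to few boxes of each scale, so few boxes are competitive on average.

**Theorem 1 (Exact optimum in near-linear smoothed time).** *Let $K\ge2$, $r\ge1$ and $\delta\in(0,1)$, and let $V$ satisfy Assumption 1. Then:*

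*(i) Algorithm 1 returns an exact optimum of (1) with probability at least $1-\delta$;*

*(ii) it performs $\sigma^{-(2r-1)}\ell^{O(r)}$ roundings and $n\,\sigma^{-(2r-1)}\ell^{O(r)}$ operations in expectation.*

*Probability and expectation are over the noise, and the implied constants are absolute.*

*Proof.* (i) Assume $\mathcal G$, which fails with probability at most $e^{-\ell^2/5}\le\delta$. The set $\{\mu\le R\}$ lies in $K$ strips of width $2R$, so $q_i\le KR/\sigma$. At the finest scale this gives $\sum_iq_i\le1$. No such box is crowded, so each is a leaf by Lemma 3.1(iv), and step 4 never returns.

The queued boxes always cover the surface of the cube. By Lemma 3.1(iii), every removed box has $U(B)\ge H^\star$. The algorithm therefore stops at a leaf whose labeling satisfies $\|V^\dagger z\|\ge U(B)\ge H^\star$.

(ii) On $\mathcal G$, a box that is split has $U(B)\ge H^\star$ and is not a leaf. By Lemma 3.1(iv) it is competitive.

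Fix a scale, a matrix $V$ and one maximizer $c^\star$. If $\mathcal M_B$ holds, then $x_B$ is within $2\Delta$ of one of the points $\pm\omega^kc^\star$. The map $x\mapsto x/\|x\|_\infty$, in real coordinates, is $2d$-Lipschitz on the unit sphere, and $\Delta/\rho=\ell^{15}/\sigma$. So the number of boxes of this scale for which $\mathcal M_B$ holds is at most

$$2K\cdot2d\cdot(8d\Delta/\rho+1)^m\le\sigma^{-m}\ell^{O(r)}.$$

The same bound holds for $\sum_B\Pr[\mathcal M_B]$ over the boxes of this scale.

Sum Lemma 3.3 over all crowded boxes. There are at most $e^{\ell^2/100}$ boxes, so the additive terms and the failure of $\mathcal G$ contribute $O(1)$ expected splits. The expected number of splits is thus at most $\sigma^{-m}\ell^{O(r)}$. Each split creates $2^m$ boxes, and step 1 creates $2d\rho_0^{-m}\le\sigma^{-m}\ell^{O(r)}$. A queue operation takes $O(\ell^2)$ comparisons. Proposition 2.1 now gives both bounds. $\square$

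**Dependence on $n$ and $r$.** For fixed $r$, $K$ and $\sigma$, and $\delta=1/\mathrm{poly}(n)$, the algorithm makes $\mathrm{polylog}\,n$ roundings. If $K$ and $1/\sigma$ are at most polylogarithmic in $n$, the expected time is $n^{1+o(1)}$ for $r=o(\log n/\log\log n)$. It remains polynomial for $r=O(\log n/\log\log n)$.

**Where the exponent comes from.** Up to powers of $\ell$, Lemma 3.3 places the maximizer within distance $\rho/\sigma$, and a cap of that radius meets $\sigma^{-(2r-1)}$ boxes. At $\sigma=1/n$ this is the enumeration count $n^{2r-1}$. At $\sigma=\sqrt\varepsilon$ it is the sample size $\varepsilon^{-(r-1/2)}$ of Anonymous (2026).

**The real binary case.** For a real $n\times r$ factor with $r\ge2$, real Gaussian noise and $K=2$, the proof applies with $d=r$ and gives $\sigma^{-(r-1)}\ell^{O(r)}$ roundings. The plane is replaced by the line, with $\Gamma=\{0\}$. Integral (10) becomes one-dimensional. In Appendix C the two rectangles become intervals, and the Gaussian term alone bounds the density, because $\zeta$ is real.

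## 4 Gaussian objectives

Algorithm 1 chooses its directions adaptively, and its scores are upper bounds only with high probability. We now show that the natural alternatives to these two features have polynomial cost. We take $a_i=0$ and $w_i=\sigma=1$, so that $V$ has i.i.d. Gaussian entries.

Rounding a unit direction $c$ proves that every point $V^\dagger z$ lies in the halfspace $\{u:\mathrm{Re}(c^\dagger u)\le h(c)\}$. A finite set of directions is a *halfspace certificate* if the intersection of its halfspaces lies in the ball of radius $\sqrt{\mathrm{OPT}}$. This is how outer approximation proves optimality.

**Proposition 4.1 (Sampling and certification).** *Fix $r$ and $K$, let $V$ have i.i.d. Gaussian entries, and let $n\to\infty$.*

*(i) Any fixed direction rounds to an optimum with probability at most $n^{-(2r-1)}(\log n)^{O(r)}$.*

*(ii) With probability $1-o(1)$, every halfspace certificate has at least $n^{(2r-1)/4}/(\log n)^{O(r)}$ directions.*

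*Proof sketch.* By Lemma 3.2, a direction rounds to an optimum only if it is within $\tilde O(1/n)$ of a maximizer, up to sign. Unitary invariance then gives (i). The function $H$ is constant up to a relative error $\tilde O(n^{-1/2})$, so each halfspace cuts off a cap of radius $\tilde O(n^{-1/4})$. These caps must cover the sphere, which gives (ii). The full proof is in Appendix D. $\square$

On these instances the optimum can be found with polylogarithmically many roundings, while a halfspace certificate for it needs polynomially many.

## 5 Related work

**Low-rank objectives.** Rank one is solved by sorting (Mackenthun, 1994). For higher rank, exact algorithms enumerate a zonotope or an arrangement (Allemand et al., 2001; Ferrez et al., 2005; Kyrillidis & Karystinos, 2014; Soltanalian & Mousavi, 2026). Algorithm 1 uses this enumeration on at most $T$ rows at a time. Approximation schemes with exponent $(d-1)/2$ in $1/\varepsilon$ are given by Anonymous (2026) and, for zonotopes, by Cao et al. (2026). The binary problem is W[1]-hard in the rank (Cao et al., 2026; Das et al., 2026; Dewasurendra & Jayawardhana, 2026).

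**Smoothed analysis and isolation.** Kelner & Nikolova (2007) bound the smoothed number of candidate vertices for low-rank quasi-concave minimization. Röglin & Teng (2009) bound the smoothed number of Pareto optima. In both, the exponent of $n$ grows with the dimension. Isolation lemmas (Mulmuley et al., 1987; Beier & Vöcking, 2006) separate the best solution from the second best under random linear weights. Lemma 3.3 follows their principle that a near-winner becomes the winner after a small change of the input. It applies that principle at every scale, with a tolerance that matches the error of Lemma 3.1.

**Optimization of random functions.** Refining the region with the largest optimistic estimate is a standard strategy (Munos, 2011). The closest precedent we know for our search is adaptive optimization of a Brownian path (Calvin et al., 2017; Grill et al., 2018). There, polylogarithmically many evaluations suffice because few intervals of each scale are nearly optimal. Those arguments rely on the one-dimensional Markov structure of Brownian motion, which $H$ lacks.

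## 6 Conclusion and limitations

Under Gaussian noise of fixed relative level, the rank moves from the exponent of $n$ to the exponent of $\log n$. Exact optimization then costs only a polylogarithmic factor more than rounding one direction, for every fixed rank and alphabet.

The result has four limitations. First, it solves the perturbed instance, so it gives no exact guarantee for a deterministic factor such as the eigenvectors of a given graph. Second, the algorithm can err, with probability at most $\delta$. Proposition 4.1 excludes short halfspace certificates but not other certificates. Third, we do not prove that the exponent $2r-1$ of $1/\sigma$ is optimal. Fourth, the bound is asymptotic and counts real arithmetic. The powers of $\ell$ are large, and we report no experiments.

## A Proof of Proposition 2.1

**The polynomial fit.** We use a discrete de la Vallée Poussin mean. Let $D=\ell^2$, $M=dD$, $N=2M+2D+1$ and $\theta_k=2\pi k/N$. Write $\mathcal D_p(\theta)=\sum_{|k|\le p}e^{\hat\imath k\theta}$ for the Dirichlet kernel. The kernel $\mathcal V=\mathcal D_M\mathcal D_{M+D}/(2M+1)$ has degree $2M+D$, and its Fourier coefficients at frequencies $|k|\le D$ equal $1$. For $F$ on $[-1,1]$, define

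$$(\mathcal IF)(\cos\theta)=\frac1N\sum_{k=0}^{N-1}F(\cos\theta_k)\,\mathcal V(\theta-\theta_k).$$

The right side is even in $\theta$, so $\mathcal IF$ is a polynomial of degree at most $2M+D$.

Averaging over the $\theta_k$ integrates trigonometric polynomials of degree less than $N$ exactly. So $\mathcal I$ fixes polynomials of degree at most $D$. By Cauchy–Schwarz and the same exactness, its norm for the supremum norm is at most

$$\frac{\sqrt{(2M+1)(2M+2D+1)}}{2M+1}\le\sqrt{1+1/d}.$$

Let $\mathcal I_B$ apply $\mathcal I$ in each of the $m$ rescaled coordinates of $B$. It reads at most $N^m=\ell^{O(r)}$ values, has norm at most $2$, and fixes $p$. The identity $F-\mathcal I_BF=(F-p)-\mathcal I_B(F-p)$ gives the stated bound.

**The maximization.** We use the following results of Basu et al. (2006, Chapters 10, 13 and 14). Given $s$ real polynomials of degree at most $D'\ge2$ in $k$ variables, $(sD')^{O(k)}$ operations suffice to list their realizable sign vectors. The same bound suffices to maximize one of them over a compact set defined by the others. The maximum is returned as a specified root of a univariate polynomial of degree $D'^{O(k)}$, and two such roots are compared in $D'^{O(k)}$ operations.

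At most $T$ rows $i\le j$ are near. Their roots are determined by the signs of at most $KT$ real linear functions of $c$. So $\mathcal Z_B$ has $\ell^{O(r)}$ elements and can be listed within the stated time. For each element, introduce a variable $\lambda\ge0$ with $\lambda^2\|c\|^2=1$. The inner maximum in (3) becomes a polynomial problem with $d$ variables, $O(d)$ constraints and degree $\ell^{O(1)}$. It is solved in $\ell^{O(r)}$ operations. $\square$

## B Proof of Lemma 3.1

Since $\mathbf E\,e^{\|g_i\|^2/4}=2^{d/2}$, part (i) fails with probability at most $n2^{d/2}e^{-\ell^2/4}$. When it holds, near rows are relevant. It therefore suffices to bound sums over relevant rows.

For a box $B$, call an index $j$ *dense* if $\sum_{i\le j}q_i\ge T/2$, and put $W_j^2=\sum_iq_i\min\{w_i,w_j\}^2$. If $j$ is dense, then $B$ is crowded, $w_j^2\le2W_j^2/T$, and $W_j\le W_{j_0}=W$. We claim that for all $B$ and $j$:

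(a) if $j$ is not dense, fewer than $T$ rows $i\le j$ are near;

(b) if $j$ is dense, then $W_j^2/2\le\sum_{i\text{ near}}\min\{w_i,w_j\}^2\le2W_j^2$;

(c) if $j$ is dense, some polynomial $p$ of degree at most $\ell^2$ has $\sup_B|h_{>j}-p|\le\ell^4\rho W_j$.

By Chernoff's inequality, each instance of (a) or (b), restricted to relevant rows, fails with probability at most $2e^{-T/16}$. We turn to (c).

**Fluctuations.** Put

$$\psi_i(c)=\varphi(b_ic)-\mathrm{Re}\big(\overline{z(b_ix_B)}\,b_ic\big),\qquad\tilde\psi_i=\psi_i\,\mathbf 1\{\|g_i\|\le\ell\}.$$

Then $0\le\psi_i(c)\le2|b_i(c-c_B)|$. By (2), on $B$ the function $\tilde\psi_i$ is at most $2\ell^2\rho$, and it vanishes unless row $i$ is near. When (i) holds, $h_{>j}$ equals on $B$ a linear function plus

$$\Psi(c)=\sum_{i>j,\ i\text{ relevant}}w_i\tilde\psi_i(c).$$

For fixed $c$, this sum has variance at most $4\ell^4\rho^2W_j^2$, and its independent terms are at most $3\rho W_j/\ell$. By Bernstein's inequality, it deviates from its mean by more than $\ell^4\rho W_j/4$ with probability at most $2e^{-\ell^4/200}$.

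The function $\Psi-\mathbf E\Psi$ is $8\ell nw_j$-Lipschitz. A union bound over a $(\rho/n)$-net of $B$, with at most $e^{\ell^2/100}$ points, gives

$$\sup_B|\Psi-\mathbf E\Psi|\le\ell^4\rho W_j/2\tag{9}$$

except with probability $e^{-\ell^2}$.

**The mean.** By Cauchy–Schwarz and the tail bound on $\|g_i\|$, we have $|\mathbf E\tilde\psi_i-\mathbf E\psi_i|\le\rho/n$ on $B$. Moreover $\mathbf E\psi_i$ differs from $f(c)=\mathbf E\,\varphi(b_ic)$ by a linear function. We approximate $f$ by its Taylor polynomial at $c_B$.

Fix $c\in B$. For real $s$, put $\beta(s)=s\,a_i(c-c_B)/\sigma\in\mathbb R^2$ and $\nu(s)=\|c_B+s(c-c_B)\|^2$. Then

$$f\big(c_B+s(c-c_B)\big)=\int_{\mathbb R^2}\frac{\varphi(a_ic_B+\sigma y)}{2\pi\nu(s)}\exp\Big(-\frac{(y_1-\beta_1(s))^2+(y_2-\beta_2(s))^2}{2\nu(s)}\Big)\,dy.\tag{10}$$

Both $\beta$ and $\nu$ are polynomials in $s$, and we extend them to complex $s$. Write $\nu_0=\nu(0)\in[1,d]$. Since $\|c-c_B\|\le\sigma/10$, for $|s|\le2$ we have $\|\beta(s)\|\le1$ and $|\nu(s)-\nu_0|\le\nu_0/2$. Hence $\mathrm{Re}(1/\nu)\ge2/(3\nu_0)$ and $|1/\nu|\le2/\nu_0$.

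After the substitution $y=\sqrt{\nu_0}\,y'$, the integrand is bounded in modulus by

$$C\sqrt d\,(1+\|y'\|)\exp\big(-\|y'\|^2/3+2\|y'\|\big).$$

So (10) is holomorphic in $|s|<2$ and bounded there by $C\sqrt d$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree $\ell^2$ errs at $c$ by at most $C\sqrt d\,2^{-\ell^2}\le\rho/n$.

Summing over $i>j$ shows that $\mathbf E\Psi$ is within $2\rho w_j$ of a polynomial of degree at most $\ell^2$. Together with (9), this proves (c).

**Conclusion.** Let $\mathcal G$ be the event that (i) holds and that (a), (b) and (c) hold for all $B$ and $j$. A union bound gives $\Pr[\mathcal G]\ge1-e^{-\ell^2/5}$. Part (ii) is (b) at $j_0$.

By (2) and continuity, every $c\in B$ satisfies

$$\max_{z\in\mathcal Z_B}\sum_{i\le j}\mathrm{Re}(\bar z_iv_ic)=\sum_{i\le j}\varphi(v_ic),$$

where $j$ is the index used in the score. Hence $U(B)=\max_BH$ for a leaf.

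For any other box, that index is dense by (a), so the box is crowded. By (b), (c) and Proposition 2.1,

$$\sup_B|h_{>j}-P_B|\le3\ell^4\rho W_j\le\varepsilon_B\le\sqrt2\,\ell^5\rho W.$$

Since $\|c\|\ge1$ on $B$, we get $\max_BH\le U(B)\le\max_BH+2\varepsilon_B$. This proves (iii) and (iv). $\square$

## C Proof of Lemma 3.2

Drop the index $i$ and write $y=bx$. Put $s=\mu(ax)/\sigma\le2\ell$ and $p_0=e^{-s^2/2}/(2\pi\sigma^2)$.

**Upper bound on the probability of being near.** If $\mu(y)\le R$, then $\tau=|y-ax|/\sigma$ satisfies $\tau\ge s-\ell^{-3}$. This gives $(1-\ell^{-2})\tau^2\ge s^2-5$. So the density at $y$ is at most $Cp_0e^{-\tau^2/(2\ell^2)}$. Integrating over $K$ strips of width $2R$ gives

$$\Pr[\mu(y)\le R]\le CK\ell\,\sigma Rp_0.\tag{11}$$

**Two rectangles.** Let $y_0$ be a point of $\Gamma$ nearest to $ax$, and let $\xi$ be the unit vector along a ray of $\Gamma$ that contains $y_0$. Define

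$$A_\pm=\big\{y_0+\xi(t\pm\hat\imath t'):\ t\in[\sigma/\ell,2\sigma/\ell],\ t'\in[R/4,3R/4]\big\}.$$

Each point of $A_\pm$ makes an angle of at most $R\ell/\sigma<\pi/K$ with the ray. So the two rectangles lie in different sectors, and the margin of each point is its coordinate $t'$. Both rectangles lie within $3\sigma/\ell$ of $y_0$, so the density of $y$ on them is at least $e^{-7}p_0$.

**Anticoncentration at $c$.** Put $\zeta=x^\dagger c$. Then $bc=\zeta y+\eta$, where $\eta=b(c-\zeta x)$ is independent of $y$ and is Gaussian with covariance $\sigma^2(1-|\zeta|^2)I_2$.

Let $\tilde y$ be uniform on $A_+$ and independent of $\eta$. The signed distances from $\zeta\tilde y+\eta$ to the lines that contain the rays of $\Gamma$ are $\mathrm{Im}\big(\bar\xi\omega^k(\zeta\tilde y+\eta)\big)$. Each is a sum of independent terms. One term is uniform on an interval of length $(\sigma/\ell)|\mathrm{Im}(\omega^k\zeta)|$. Another is Gaussian with variance $\sigma^2(1-|\zeta|^2)$. Since $c$ is far from $x$,

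$$\big(\mathrm{Im}(\omega^k\zeta)\big)^2+1-|\zeta|^2=1-\big(\mathrm{Re}(\omega^k\zeta)\big)^2\ge\Delta^2.$$

So each signed distance has density at most $\sqrt2\,\ell/(\sigma\Delta)$, and

$$\Pr[\mu(\zeta\tilde y+\eta)\le3R]\le K\cdot6R\cdot\frac{\sqrt2\,\ell}{\sigma\Delta}=\frac{6\sqrt2\,K}\ell\le\frac12.$$

**Reflection.** Suppose $\mu(\zeta\tilde y+\eta)>3R$, and let $\tilde y^*\in A_-$ be the mirror image of $\tilde y$ in the ray. Since $|\tilde y-\tilde y^*|\le3R/2$, the points $\zeta\tilde y+\eta$ and $\zeta\tilde y^*+\eta$ have the same root, and both have margin at least $R$. The points $\tilde y$ and $\tilde y^*$ have different roots. Hence at least one of the pairs $(\tilde y,\eta)$ and $(\tilde y^*,\eta)$ belongs to the event of the lemma.

Reflection preserves area, so that event has probability at least

$$\tfrac12e^{-7}p_0\,\mathrm{area}(A_+)=\frac{e^{-7}\sigma Rp_0}{4\ell}.$$

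By (11), this is at least $\Pr[\mu(y)\le R]/(CK\ell^2)$. Since $CK\le\ell$, the lemma follows. $\square$

## D Proof of Proposition 4.1

Define $\ell$ with $\sigma=1$ and $\delta=1/2$, so that $\ell=\Theta(\log n)$.

(i) Fix a unit vector $x$, and take $R=\ell^6/n$, so that $\Delta=\ell^8/n$. For large $n$ we have $R\le\ell^{-3}$ and $\Pr[\mu(v_ix)\le R]\ge R/3$. By Lemma 3.2, for a fixed far $c$, the probability that no row has both $\mu(v_ic)\ge R$ and $z(v_ic)\ne z(v_ix)$ is at most $e^{-\ell^3/3}$.

Apply the net argument from Step 2 of Lemma 3.3. Except with probability $e^{-\ell^2/5}$, every far $c$ has a row for which $z(v_ix)$ does not attain $\varphi(v_ic)$.

Suppose that this holds and that the rounding $z$ of $x$ is optimal. Then $c^\star=V^\dagger z/\|V^\dagger z\|$ is a maximizer and $h(c^\star)=\mathrm{Re}(z^\dagger Vc^\star)$. So every $z_i$ attains $\varphi(v_ic^\star)$, and $c^\star$ is not far from $x$.

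If two labelings are not rotations of each other, the difference of their objective values is a nonzero polynomial in the real coordinates of $V$. Almost surely, therefore, the optimum is unique up to rotation, and there are exactly $K$ maximizers. The law of $V$ is invariant under unitary maps of $\mathbb C^r$. So the probability that $x$ or $-x$ is within $2\Delta$ of a maximizer does not depend on $x$. Averaging over a uniform $x$ bounds it by $O(\Delta^{2r-1})$, which proves (i).

(ii) For a unit vector $c$, the value $h(c)$ is a $\sqrt n$-Lipschitz function of $V$. Its mean does not depend on $c$ and is at least $n/2$. Apply Gaussian concentration on a $(1/n)$-net of the sphere, together with the event that all $\|g_i\|\le\ell$. With probability $1-o(1)$, $h$ is within $2\ell\sqrt n$ of its mean on the whole sphere. Then every unit $c$ has

$$h(c)\ge(1-\varepsilon)H^\star,\qquad\varepsilon=10\ell/\sqrt n.$$

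Let $\mathcal C$ be a finite set of unit directions. Suppose that a unit vector $u$ has $\mathrm{Re}(c^\dagger u)<1-\varepsilon$ for all $c\in\mathcal C$. Then $(1+t)H^\star u$ lies in all the halfspaces for small $t>0$, and $\mathcal C$ is not a certificate.

So for a certificate, the caps $\{u:\mathrm{Re}(c^\dagger u)\ge1-\varepsilon\}$ with $c\in\mathcal C$ cover the sphere. Each has measure $O(\varepsilon^{(2r-1)/2})$, which proves (ii). $\square$
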